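# TRIM: correcting Rubin's rule for proper imputation by one Tilted Re-IMputation, with application to survival sensitivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analyses for informative dropout usually rely on multiple imputation, and Rubin's variance estimator is in general inconsistent for them. Consistent alternatives either use the internal structure of the imputation model or refit it a growing number of times. We show that, for a scalar estimand and independent, identically distributed subjects, one refit suffices, with no knowledge of the model. We drop a vanishing fraction of the subjects, preferring those with low influence values, impute again, and add a multiple of the resulting discrepancy to Rubin's variance. The corrected variance is consistent as the sample size and the number of imputations grow. This requires that the estimator is asymptotically linear, the imputation distribution converges, and the imputation is proper. It does not require congeniality, missingness at random or smoothness of the imputer. We verify the conditions for δ-adjusted and control-based imputation with parameter draws from a correctly specified on-study Cox model. For a bounded mean and an arbitrary Bayesian imputer, we also bound the bias of the rule as an estimator of the prior-averaged mean squared error, on average over sample sizes. Finally, no rule that treats the imputer as a black box can be consistent in this generality without the second run. Without properness, no fixed number of runs suffices.

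## 1 Introduction

Patients who leave a clinical trial early may differ in prognosis from those who stay, and the observed data cannot tell us by how much. Trials with a survival endpoint therefore supplement an analysis under censoring at random (CAR) with sensitivity analyses. In δ-adjusted models, dropout multiplies the hazard by a chosen factor (Jackson et al., 2014; Lipkovich et al., 2016). In control-based models, a treated patient takes on the hazard of the control arm after dropout (Carpenter et al., 2013; Atkinson et al., 2019).

Both are usually implemented by multiple imputation (MI; Rubin, 1987). The attraction of MI is that one combining rule serves for every imputation model and every analysis. That rule is justified when the imputation and the analysis are congenial (Meng, 1994). Sensitivity analyses generally are not, and the error can be large (Seaman et al., 2014; Bartlett, 2023).

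Three kinds of remedy are available.

The first derives the variance from the imputation model. Robins and Wang (2000) treated parametric models, Kim et al. (2006) survey imputation, Yang and Kim (2016) moment estimators, and Yu et al. (2026) predictive mean matching. Our starting point is the SMIM framework of Yang et al. (2020), who derived a martingale representation for δ-adjusted and control-based Cox imputation and applied the wild bootstrap to it. Such methods avoid repeated imputation, but each class of imputation models needs its own derivation.

The second resamples the data and reruns the whole procedure (Bartlett and Hughes, 2020; von Hippel and Bartlett, 2021; Wolbers et al., 2022). No derivation is needed, but consistency requires a number of refits that tends to infinity. A fixed number of refits gives valid but wider $t$ intervals (Lam, 2022).

The third accepts a conservative answer, such as twice Rubin's variance (Xie and Meng, 2017).

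In this article, we show that for proper imputation one can avoid the derivation, the many refits and the conservatism together. The proposed rule, TRIM, runs the imputation software once more, on a subset of the observed records. The results concern a scalar estimand and independent, identically distributed subjects.

1. TRIM is consistent as the number of imputations grows, if the MI estimator is asymptotically linear, the imputation distribution converges, and the imputation is proper (Theorem 1). These conditions concern the behavior of the imputer at the true distribution only.
2. The conditions hold for δ-adjusted and control-based imputation with parameter draws, when the on-study Cox model is correct (Proposition 1). For Bayesian imputers in identified models, properness follows at prior-almost every parameter from the existence of the relevant limits (Theorem 2).
3. For a bounded mean, TRIM has small bias for the prior-averaged mean squared error, on average over sample sizes, under every Bayesian imputer (Theorem 3).
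4. Among rules that see only the output of the imputer, the second run is necessary. If properness is dropped, no fixed number of runs is enough (Theorem 4).

Two ingredients are old. It is known that the error in Rubin's rule is a covariance term (Meng, 1994; Kim et al., 2006; Yang et al., 2020, Section 2.3). It is also known that a covariance can be read from the response of an estimator to a perturbation. This idea underlies Le Cam's third lemma, the SEM algorithm (Meng and Rubin, 1991) and generalized degrees of freedom (Ye, 1998). The closest methods are the implicit delta method (Kallus and McInerney, 2022), which refits after altering the fitting criterion, and the Bayesian infinitesimal jackknife (Giordano and Broderick, 2023; see also Efron, 2015), which uses individual log likelihoods. Our contribution is to show that the missing covariance is the response in a direction the analyst already knows, and that deleting records is enough to measure it.

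Section 2 sets out the notation and assumptions. Section 3 treats the survival sensitivity models. Section 4 presents the rule and the theorems, Section 5 gives a worked example, and Section 6 concludes. All proofs are in the Supporting Information.

## 2 Setup

### 2.1 Notation and estimands

Let $Z$ be the complete record of a subject and $O$ its observed part. The observed records $O_{1:n}=(O_1,\dots,O_n)$ are independent with common law $P$. The estimand $\Delta$ is a real number. We assume nothing about why data are missing.

In a survival trial, $O$ consists of covariates $X$, the arm $A\in\{0,1\}$, the follow-up time $U$, an event indicator and the reason for any censoring. The record $Z$ adds the event time $T$.

**Example 1 (Treatment effect estimands).** Let $\nu$ be a probability measure on $[0,\tau]$, and put
$$f(T)=\int \mathbf 1(T>t)\,\nu(dt),\qquad \mu_a=E\{f(T)\mid A=a\},\qquad \Delta=\mu_1-\mu_0 .$$
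A point mass gives a difference of survival probabilities. The uniform law gives the difference of restricted mean survival times, divided by $\tau$. Other choices give weighted versions.

### 2.2 Full-sample estimator and influence values

From a complete data set, the analyst computes an estimate and influence values $\hat\varphi_1,\dots,\hat\varphi_n$, centered to sum to zero. These are the quantities behind the usual sandwich variance, and they do not involve the imputation model.

In Example 1 the estimate is the difference $\hat\mu_1-\hat\mu_0$ of the arm means of $f(T_i)$. With $n_a$ subjects in arm $a$,
$$\hat\varphi_i=w_i\{f(T_i)-\hat\mu_{A_i}\},\qquad w_i=\frac{nA_i}{n_1}-\frac{n(1-A_i)}{n_0}.$$

### 2.3 MI

An *imputer* is any randomized algorithm that maps a list of observed records to a list of completed records. A *run* of the imputer on a data set returns $m\ge2$ completions that are independent and identically distributed given those data. Typically a run consists of one model fit followed by $m$ draws.

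Let $\hat\Delta^{(j)}$ be the estimate from the $j$th completion of $O_{1:n}$. From now on, $\hat\varphi_i$ denotes the influence values from the first completion. Define
$$\hat\Delta_{\rm mi}=\frac1m\sum_{j=1}^m\hat\Delta^{(j)},\qquad \hat B=\frac{n}{m-1}\sum_{j=1}^m(\hat\Delta^{(j)}-\hat\Delta_{\rm mi})^2,\qquad \hat W=\frac1{n-1}\sum_{i=1}^n\hat\varphi_i^2 .$$
Rubin's estimator of $n\,\mathrm{var}(\hat\Delta_{\rm mi})$ is $\hat W+(1+m^{-1})\hat B$. It is customary to average $\hat W$ over the completions, and any consistent version may be used in Theorem 1.

Write $\hat\Delta_\infty=E(\hat\Delta^{(1)}\mid O_{1:n})$ and $\xi_n=n^{1/2}(\hat\Delta^{(1)}-\hat\Delta_\infty)$.

**Assumption 1 (Asymptotic linearity).** For some function $\psi$ with $E\psi(O)=0$ and $V=E\psi(O)^2<\infty$,
$$\hat\Delta_\infty=\Delta+n^{-1}\sum_{i=1}^n\psi(O_i)+o_p(n^{-1/2}).$$

**Assumption 2 (Limiting imputation law).** There are a law $Q$ for $Z$ under which $O\sim P$, a function $\varphi$ with $E\varphi(Z)=0$ and $W=E\varphi(Z)^2<\infty$, and numbers $r_n\to0$ with the following property. For each $n$, on a possibly enlarged probability space, there are independent $Z_1,\dots,Z_n\sim Q$ with observed parts $O_1,\dots,O_n$ such that
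$$n^{-1}\sum_{i=1}^n\{\hat\varphi_i-\varphi(Z_i)\}^2=O_p(r_n^2).$$

**Assumption 3 (Properness).** We have $E(\xi_n^4\mid O_{1:n})=O_p(1)$ and, in probability,
$$E(\xi_n^2\mid O_{1:n})\to B:=E\{\varphi(Z)-\psi(O)\}^2 .$$

The law $Q$ is the one that the sensitivity model postulates. It need not describe what really happens after dropout. The function $\psi$ is what Robins and Wang (2000) and Yang et al. (2020) derive for their models. We need only its existence.

Assumption 3 says that the between-imputation variance estimates the variance of the gap between the full-sample and MI estimators. This is the purpose of drawing parameters before imputing. It is weaker than Rubin's (1987) definition of proper imputation, because the gap may be correlated with the full-sample estimator.

### 2.4 Outline of the proposed framework

Expanding $\psi=\varphi+(\psi-\varphi)$ gives
$$V=W+B+2D,\qquad D=E\big[\varphi(Z)\{\psi(O)-\varphi(Z)\}\big].\tag{1}$$
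Rubin's rule omits $2D$. Whereas $V$ is quadratic in the unknown $\psi$, the term $D$ is linear in it.

Suppose that we could tilt the complete-data law from $Q$ to $(1+\epsilon\varphi)Q$. To first order, the full-sample estimate would move by $\epsilon W$ and the MI estimate by $\epsilon(W+D)$. So $D$ measures the failure of the imputer to reproduce a tilt in the known direction $\varphi$.

We produce this tilt by deleting subjects from one completed data set. The retained records will turn out to be contiguous to an ordinary sample from $P$. Assumption 1 then applies to the second run as well, so the imputer need not be differentiable in any sense.

## 3 Delta-adjusted and control-based models

### 3.1 The imputation model

**Assumption 4 (Cox model on study).** The covariates are bounded, $0<P(A=1)<1$, and $P(U\ge\tau\mid A=a)>0$ for $a=0,1$. On $[0,\tau]$, observed events have intensity $\mathbf 1(U\ge t)\lambda_A(t)\exp(\beta_A^{\top}X)$. In each arm the cumulative baseline hazard $\Lambda_a(\tau)$ is finite and the partial likelihood information is nonsingular.

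Each censored subject is assigned a donor arm $d=d(O)$ and a bounded factor $\delta=\delta(O)\ge0$. The hazard after censoring is taken to be
$$\delta\,\lambda_d(t)\exp(\beta_d^{\top}X),\qquad t>U.\tag{2}$$
CAR corresponds to $d=A$ and $\delta=1$. The δ-adjusted model changes $\delta$ for premature dropouts. The control-based model sets $d=0$ for treated dropouts. Together with $P$, model (2) defines $Q$ up to time $\tau$, and hence the estimands of Example 1.

### 3.2 Proper imputation

Each completion is generated as follows.

**Step MI-1.** In each arm, draw $\beta_a^*$ from the normal law centered at the partial likelihood estimate, with covariance equal to the inverse observed information.

**Step MI-2.** Let $\Lambda_a^*$ be the step function that jumps at each observed event time $t_j\le\tau$ of arm $a$ by
$$\varepsilon_j\Big/\sum_{i:\,A_i=a,\ U_i\ge t_j}\exp(\beta_a^{*\top}X_i),$$
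where the $\varepsilon_j$ are independent standard exponential variables. This is the gamma process posterior with vanishing prior weight (Kalbfleisch, 1978).

**Step MI-3.** Draw the censored event times independently from (2) with these parameters. Times beyond $\tau$ may be recorded as $\infty$.

Yang et al. (2020) impute at the point estimates and so omit the two parameter draws. The draws do not affect $\hat\Delta_\infty$ to first order.

**Proposition 1.** *Under Assumption 4, this imputer and the estimator of Example 1 satisfy Assumptions 1–3, with $r_n=n^{-1/4}$.*

## 4 Inference based on Tilted Re-imputation

### 4.1 The combining rule

Choose a positive integer $k\le n/2$ and a number $\gamma>0$. After the ordinary run, proceed as follows.

**Step TR-1.** Let $u_i$ be $\hat\varphi_i$ clipped to the interval $[-1/(4\gamma),\,1/(4\gamma)]$.

**Step TR-2.** Select $k$ disjoint ordered pairs of subjects uniformly at random. Independently for each pair $(i,j)$, drop $j$ with probability $\{1+\gamma(u_i-u_j)\}/2$, and otherwise drop $i$. Let $\mathcal D$ be the set of dropped subjects.

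**Step TR-3.** Put the observed records of the remaining $n-k$ subjects in random order, run the imputer on them, and compute the MI estimate $\hat\Delta^\dagger_{\rm mi}$.

**Step TR-4.** Compute
$$\hat D=\frac{1}{\gamma k}\Big\{(n-k)(\hat\Delta^\dagger_{\rm mi}-\hat\Delta_{\rm mi})+\sum_{i\in\mathcal D}\hat\varphi_i\Big\},\qquad \hat V=\hat W+\Big(1+\frac1m\Big)\hat B+2\hat D.\tag{3}$$

The point estimate remains $\hat\Delta_{\rm mi}$, which uses all subjects. The statistic $\hat D$ compares the effect of the deletion on the MI estimate with its first-order effect on the completed data. For a sample mean with no missing data, $\hat D$ is exactly zero.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Fix $c>0$ and let $\gamma=cn^{1/2}/k$. Suppose that, as $n\to\infty$,*
$$m\to\infty,\qquad k/n^{1/2}\to\infty,\qquad k/n\to0,\qquad nr_n^2=O(k).\tag{4}$$
*Then $\hat D\to D$ and $\hat V\to V$ in probability. If $V>0$, then $(n/\hat V)^{1/2}(\hat\Delta_{\rm mi}-\Delta)\to\mathcal N(0,1)$ in distribution.*

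**Remark 1.** The number of imputations may grow arbitrarily slowly. Since $r_n\to0$, some sequence $k$ always satisfies (4). For the models of Section 3, the last condition follows from the others, and $k=\lfloor n^{2/3}\rfloor$ is one valid choice.

**Remark 2.** Formula (3) connects two familiar rules. When $D=0$ it agrees in the limit with Rubin's rule. When $\psi$ is uncorrelated with $\varphi$, we have $D=-W$, and it agrees with the rule $(1+m^{-1})\hat B-\hat W$ for fully synthetic data (Raghunathan et al., 2003). In general, the second run estimates the coefficient that $\hat W$ should carry.

### 4.2 Bayesian imputers

Let $\theta$ have prior $\Pi$. Given $\theta$, let the complete records be independent with law $Q_\theta$, and let $P_\theta$ be the law of their observed parts. The parameter and sample spaces are standard Borel, and $\theta$ may be infinite-dimensional. A *Bayesian imputer* draws each completion from the conditional law of $Z_{1:n}$ given $O_{1:n}$.

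For such imputers, the limit in Assumption 3 need not be calculated.

**Theorem 2.** *Suppose that $\theta\mapsto P_\theta$ is one-to-one, and that the following hold under $Q_\theta$ for $\Pi$-almost every $\theta$.*

*(a) The full-sample estimator and $\hat\Delta_\infty$ are asymptotically linear about the same value, with square-integrable influence functions $\varphi_\theta$ and $\psi_\theta$.*

*(b) $E(\xi_n^2\mid O_{1:n})$ converges in probability to a constant $B_\theta$, and $E(\xi_n^4\mid O_{1:n})=O_p(1)$.*

*Then $B_\theta=E_\theta(\varphi_\theta-\psi_\theta)^2$ for $\Pi$-almost every $\theta$.*

With high-dimensional or nonparametric imputation models, Assumption 1 may fail, and the bias of $\hat\Delta_{\rm mi}$ may not be negligible. The next result needs none of Assumptions 1–3.

Let the full-sample estimator be the sample mean of a function $g(Z)\in[0,1]$, with the centered values of $g$ as influence values. Let $\Delta=E_\theta\, g(Z)$. Put $V_n=nE(\hat\Delta_\infty-\Delta)^2$ at sample size $n$, where expectations now also average over the prior.

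**Theorem 3.** *Let $m\ge2$, $1\le k\le N/2$, $0<\gamma\le1/4$ and $c=\gamma k/N^{1/2}\le1$. Let $\hat V_n$ and $\hat\Delta_{{\rm mi},n}$ be computed from $n$ subjects with these $m,k,\gamma$. For every model and every prior, the Bayesian imputer satisfies*
$$\frac1N\sum_{n=N+1}^{2N}\Big|E\hat V_n-nE(\hat\Delta_{{\rm mi},n}-\Delta)^2\Big|\le\Big\{c+4\Big(\frac kN\Big)^{1/2}\Big\}\,\bar V^{1/2},$$
*where $\bar V=1+\max_{N-k<n\le2N}V_n$.*

The bound does not involve the dimension or smoothness of the model, and its leading factor is small when $c$ and $k/N$ are small. The target includes the squared bias of the MI estimator. The theorem concerns the mean of $\hat V_n$ and makes no claim about coverage.

### 4.3 Lower bounds on the number of runs

Call a possibly randomized variance estimator a *black-box rule* if it depends on the imputer only through the completions that its runs return. It may use the observed data and the analysis freely. Rubin's rule, the nonparametric bootstrap and TRIM are black-box rules.

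**Theorem 4.** *In each part there are a fixed law $P$, a fixed full-sample analysis and a family of imputers, all based on correctly specified parametric models, with the stated property. The number of completions per run is arbitrary.*

*(a) The imputers are Bayesian and satisfy Assumptions 1–3, but no black-box rule that uses only one run, on $O_{1:n}$, is consistent for $V$ for all of them.*

*(b) Fix any integer $q$. The imputers draw at the maximum likelihood estimate and satisfy Assumptions 1 and 2, but no black-box rule that uses $q$ runs is consistent for $V$ for all of them. This holds even if the data sets submitted to the imputer are arbitrary and are chosen adaptively.*

Theorems 1 and 4(a) show that, for consistency over the class defined by Assumptions 1–3 with a given rate $r_n$, exactly one run is needed beyond the ordinary one.

## 5 An illustration

Consider Example 1 with equal allocation, no covariates and no treatment effect. Let $\mu$ and $\sigma^2$ be the mean and variance of $f(T)$. A fraction $\pi$ of the treated patients drop out at time zero, and there is no other censoring. Bartlett (2023) discusses a similar example for continuous outcomes.

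Under jump to reference ($d=0$, $\delta=1$), we have $\varphi=2(2A-1)\{f(T)-\mu\}$. The function $\psi$ equals $\varphi$ for treated completers, $0$ for dropouts and $(1-\pi)\varphi$ for controls. Hence
$$W=4\sigma^2,\qquad B=2\pi(1+\pi)\sigma^2,\qquad D=-4\pi\sigma^2,\qquad V=2(1-\pi)(2-\pi)\sigma^2 .$$

At $\pi=0.3$, Rubin's rule converges to $4.78\sigma^2$, whereas $V=2.38\sigma^2$. The deletion creates a small artificial treatment effect in the completed data, and re-imputation retains only 70% of it. Formula (3) converts the lost 30% into the correction $-2.40\sigma^2$.

If the same dropouts are imputed under CAR, the limiting law $Q$ is unchanged. The artificial effect is then fully retained, and $D=0$. The second run distinguishes the two imputers without being told which arm was the donor.

## 6 Concluding Remarks

Yang et al. (2020) sought consistent variance estimation for survival sensitivity analysis without bootstrapping the imputation. Under Assumptions 1–3, one extra run achieves this for any imputation model, through a formula that does not depend on the model. The results also give parameter draws a role under uncongeniality. They can be omitted when one bootstraps (von Hippel and Bartlett, 2021), but by Theorem 4(b) a black-box rule then needs an unbounded number of runs.

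Several limitations remain.

- Theorem 1 requires $m\to\infty$. Each scalar estimand, including each value of δ, needs its own second run.
- Assumption 3 can fail when the model for the observed data is misspecified, because posterior and sampling variances may then differ.
- We count runs rather than computing time. Subsampling uses many runs, but they may be cheap.
- In finite samples $\hat V$ is randomized and can be negative. We report no simulations, and the best choice of $k$ and $\gamma$ at trial sample sizes is open.

Like Yang et al. (2020), we target the repeated-sampling variance. Whether a sensitivity analysis should instead report an information-anchored variance (Cro et al., 2019) is a separate question.

---

# Supporting Information

Section S1 describes the law of the retained sample. Sections S2–S5 prove Theorems 1–4, and Section S6 proves Proposition 1. Throughout, $n'=n-k$, the selected pairs are $(i_l,j_l)$ for $l=1,\dots,k$, and $O^\dagger$ is the shuffled list of retained observed records.

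## S1 Preliminary

**Lemma S1.** *Let $Z_1,\dots,Z_n$ be independent with law $Q$. Apply Step TR-2 with $u_i=u(Z_i)$, where $u$ is a fixed function with $|u|\le1/(4\gamma)$. Put $h=\gamma\{u-Eu(Z)\}$ and $x=k^2Eh(Z)^2/n'$. The shuffled retained records have a density $L$ with respect to $Q^{n'}$, and*
$$L=1+\frac{k}{n'}\sum_{i=1}^{n'}h(z_i)+L_2,\qquad EL^2\le e^x,\qquad EL_2^2\le e^x-1-x,$$
*where the expectations are under $Q^{n'}$.*

*Proof.* The retained member of a pair has $Q$-density
$$2E\big[\{1+\gamma u(z)-\gamma u(Z)\}/2\big]=1+h(z).$$
The pairs are independent of each other and of the unpaired subjects. After shuffling, the $k$ retained members occupy a uniformly random set of positions. Hence
$$L=\binom{n'}{k}^{-1}\sum_{|I|=k}\prod_{i\in I}\{1+h(z_i)\}=\sum_{j=0}^k\frac{\binom kj}{\binom{n'}j}\sum_{|J|=j}\prod_{i\in J}h(z_i).$$
Products over different sets $J$ are orthogonal. The $j$th term therefore has second moment $\binom kj^2\binom{n'}j^{-1}(Eh^2)^j$. This is at most $x^j/j!$, because $\binom kj/\binom{n'}j\le(k/n')^j$ and $\binom kj\le k^j/j!$. Summing over $j\ge0$ and over $j\ge2$ gives the two bounds. ∎

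The actual deletion probabilities depend on the whole sample through the imputer. The next lemma shows that this does no harm.

**Lemma S2.** *Under the conditions of Theorem 1, if $P^{n'}(\mathcal E_n)\to0$, then $\Pr(O^\dagger\in\mathcal E_n)\to0$.*

*Proof.* Take $Z_{1:n}$ from Assumption 2. Let $\Pr^\circ$ refer to the ideal scheme that uses the clipped $\varphi(Z_i)$ in place of $u_i$. Lemma S1 applies to it with $x\le\gamma^2k^2W/n'\le2c^2W$. By the Cauchy–Schwarz inequality,
$${\Pr}^\circ(O^\dagger\in\mathcal E_n)\le e^{c^2W}P^{n'}(\mathcal E_n)^{1/2}\to0 .$$

Let $\mathcal G$ be generated by $Z_{1:n}$, the first run and the selected pairs. Given $\mathcal G$, the two schemes differ only in the success probabilities $p_l$ and $p_l^\circ$ of $k$ independent coins. All these probabilities lie in $[1/4,3/4]$. Under the ideal scheme, the conditional likelihood ratio of the coins has second moment
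$$\prod_{l=1}^k\Big\{1+\frac{(p_l-p_l^\circ)^2}{p_l^\circ(1-p_l^\circ)}\Big\}\le e^{6S},\qquad S=\sum_{l=1}^k(p_l-p_l^\circ)^2 .$$

Put $e_i=\hat\varphi_i-\varphi(Z_i)$. Clipping is a contraction, so $S\le(\gamma^2/2)\sum_l(e_{i_l}^2+e_{j_l}^2)$. Averaged over the choice of pairs, this bound equals
$$\gamma^2k\cdot n^{-1}\sum_ie_i^2=O_p(nr_n^2/k)=O_p(1).$$
Hence $S=O_p(1)$. A second use of the Cauchy–Schwarz inequality gives
$$\Pr(O^\dagger\in\mathcal E_n\mid\mathcal G)\le e^{3S}\,{\Pr}^\circ(O^\dagger\in\mathcal E_n\mid\mathcal G)^{1/2}=o_p(1).$$
Bounded convergence completes the proof. ∎

## S2 Proof of Theorem 1

*The first run.* Assumption 2 and the law of large numbers give $\hat W\to W$. Given $O_{1:n}$, the statistic $\hat B$ has mean $E(\xi_n^2\mid O_{1:n})$ and variance at most a constant times $E(\xi_n^4\mid O_{1:n})/m$. So $\hat B\to B$. Also $\hat\Delta_{\rm mi}-\hat\Delta_\infty=O_p\{(nm)^{-1/2}\}$. With $\bar\psi=n^{-1}\sum_i\psi(O_i)$, Assumption 1 now gives
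$$\hat\Delta_{\rm mi}=\Delta+\bar\psi+o_p(n^{-1/2}).\tag{S1}$$

*The second run.* Fix $\epsilon>0$. Let $\mathcal E_n$ be the set of samples of size $n'$ for which either the remainder in Assumption 1 exceeds $\epsilon n^{-1/2}$ in absolute value, or the conditional variance of $\xi_{n'}$ exceeds $B+1$. Assumptions 1 and 3 give $P^{n'}(\mathcal E_n)\to0$. By Lemma S2, and Chebyshev's inequality given $O^\dagger$,
$$\hat\Delta^\dagger_{\rm mi}=\Delta+\frac1{n'}\sum_{i\notin\mathcal D}\psi(O_i)+o_p(n^{-1/2}).\tag{S2}$$

Put $v_i=\psi(O_i)-\bar\psi-\hat\varphi_i$. Then $\sum_iv_i=0$ and $n^{-1}\sum_iv_i^2=O_p(1)$. Since $n'/(\gamma k)\le n^{1/2}/c$, equations (S1) and (S2) yield
$$\hat D=-\frac1{\gamma k}\sum_{i\in\mathcal D}v_i+o_p(1).$$

*The sum over dropped subjects.* Let $\sigma_l=1$ if $j_l$ is dropped and $\sigma_l=-1$ otherwise. Its mean given $\mathcal G$ is $\bar\sigma_l=\gamma(u_{i_l}-u_{j_l})$. We have
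$$-\sum_{i\in\mathcal D}v_i=-\frac12\sum_l(v_{i_l}+v_{j_l})+\frac12\sum_l(\sigma_l-\bar\sigma_l)(v_{i_l}-v_{j_l})+\frac\gamma2\sum_l(u_{i_l}-u_{j_l})(v_{i_l}-v_{j_l}).$$
The first sum is the total of a simple random sample of size $2k$ from a population with mean zero. The second has independent centered terms given $\mathcal G$. Both are $O_p(k^{1/2})$. They are negligible, because $k^{1/2}/(\gamma k)=(k/n)^{1/2}/c\to0$.

For the third sum, put $v_i^\circ=\psi(O_i)-\varphi(Z_i)$. Condition (4) implies $\gamma\to0$, so clipping has a vanishing effect in mean square. Assumption 2 then gives
$$n^{-1}\sum_i\{u_i-\varphi(Z_i)\}^2=o_p(1),\qquad n^{-1}\sum_i(v_i-v_i^\circ)^2=o_p(1).$$
By Markov's inequality, the same holds for averages over the $2k$ selected subjects. The Cauchy–Schwarz inequality therefore gives
$$\hat D=\frac1{2k}\sum_{l=1}^k\{\varphi(Z_{i_l})-\varphi(Z_{j_l})\}(v^\circ_{i_l}-v^\circ_{j_l})+o_p(1).$$
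The summands are independent and identically distributed with mean $2D$. Thus $\hat D\to D$, and $\hat V\to V$ by (1). The normal limit follows from (S1) and Slutsky's lemma. ∎

## S3 Proof of Theorem 2

Define $\xi_n^\circ$ like $\xi_n$, with the true complete data in place of the first completion. Under the joint law of parameter and data, $(O_{1:n},\xi_n)$ and $(O_{1:n},\xi_n^\circ)$ have the same distribution.

Since $\theta\mapsto P_\theta$ is one-to-one, $\theta$ is almost surely a measurable function of $O_1,O_2,\dots$. This is the basis of Doob's consistency theorem (Ghosal and van der Vaart, 2017, Section 6.2). Hence $\Pi(G\mid O_{1:n})\to\mathbf 1(\theta\in G)$ in $L^1$ for every measurable set $G$.

Let $h_K(x)=\min(x^2,K)$. Equality in distribution gives
$$E\big[\Pi(G\mid O_{1:n})\{h_K(\xi_n)-h_K(\xi_n^\circ)\}\big]=0,$$
and therefore
$$\int_G\{E_\theta h_K(\xi_n)-E_\theta h_K(\xi_n^\circ)\}\,\Pi(d\theta)\to0 .$$

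By (a), $\xi_n^\circ$ converges in distribution under $\theta$ to $\mathcal N(0,B_\theta')$, where $B'_\theta=E_\theta(\varphi_\theta-\psi_\theta)^2$. So $E_\theta h_K(\xi_n^\circ)$ has a limit $\ell_K(\theta)$, which increases to $B'_\theta$ as $K\to\infty$. Since $G$ is arbitrary, Fatou's lemma in both directions shows that, for almost every $\theta$ and all integers $K$,
$$\liminf_nE_\theta h_K(\xi_n)\le\ell_K(\theta)\le\limsup_nE_\theta h_K(\xi_n).$$

By (b) and Jensen's inequality, the right side is at most $B_\theta$. For the left side, fix $\epsilon>0$ and choose $M$ such that, for large $n$, $E(\xi_n^4\mid O_{1:n})\le M$ with probability at least $1-\epsilon$. Since $h_K(x)\ge\max(0,\,x^2-x^4/K)$, the left side is at least $(1-\epsilon)(B_\theta-M/K)$. Letting $K\to\infty$ and then $\epsilon\to0$ gives $B'_\theta=B_\theta$. ∎

## S4 Proof of Theorem 3

Let $\bar g_n=n^{-1}\sum_{i\le n}g(Z_i)$ be the true complete-data mean. At sample size $n$, the estimator $\hat\Delta_\infty$ equals $\hat g_n=E(\bar g_n\mid O_{1:n})$. Define
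$$W=E\,\mathrm{var}_\theta\, g(Z)\le\tfrac14,\qquad B_n=nE(\bar g_n-\hat g_n)^2,\qquad C_n=nE\{(\bar g_n-\Delta)(\hat g_n-\Delta)\}.$$
Then
$$V_n=B_n-W+2C_n,\qquad 2|C_n|\le V_n^{1/2},\qquad B_n\le(\tfrac12+V_n^{1/2})^2\le\tfrac54(1+V_n).\tag{S3}$$

Each completion has the same joint law with $O_{1:n}$ as the true complete data. It is also independent of $\theta$ given $O_{1:n}$. Hence
$$E\hat W=W,\qquad E\hat B=B_n,\qquad E\hat\Delta_{\rm mi}=E\Delta,\qquad nE(\hat\Delta_{\rm mi}-\Delta)^2=V_n+B_n/m .$$

*The mean of $\hat D$.* No clipping occurs, because $|\hat\varphi_i|\le1\le1/(4\gamma)$. Averaging over the pairs and the coins, given the first completion, shows that $\sum_{i\in\mathcal D}\hat\varphi_i$ has conditional mean $-\gamma k\hat W$.

The law of $O^\dagger$ is unchanged if the deletion is based on the true complete data. We may therefore apply Lemma S1 given $\theta$, with $u=g$ and $h=\gamma(g-\Delta)$. Here $x\le\gamma^2k^2/(4n')\le1/2$, since $n'\ge N/2$. So $E_\theta L_2^2\le x^2$. Using $E_\theta L=1$ and $E\hat g_{n'}=E\Delta$, we obtain
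$$E(\hat\Delta^\dagger_{\rm mi}-\hat\Delta_{\rm mi})=E\{L(\hat g_{n'}-\Delta)\}=\frac{\gamma k}{n'}C_{n'}+E\{L_2(\hat g_{n'}-\Delta)\}.$$
The last term is at most $\{\gamma^2k^2/(4n')\}(V_{n'}/n')^{1/2}$ in absolute value. It follows that $2|E\hat D-(C_{n'}-W)|\le c\bar V^{1/2}$. By (S3),
$$\big|E\hat V_n-nE(\hat\Delta_{{\rm mi},n}-\Delta)^2\big|\le c\bar V^{1/2}+2|C_{n'}-C_n|.\tag{S4}$$

*The change in sample size.* Put $a_n=E(\hat g_n-\hat g_{n'})^2$. By exchangeability,
$$C_n/n-C_{n'}/n'=E\{(\bar g_{n'}-\Delta)(\hat g_n-\hat g_{n'})\}.$$
Since $C_{n'}-C_n=n'(C_{n'}/n'-C_n/n)-(k/n)C_n$, the Cauchy–Schwarz inequality gives
$$2|C_{n'}-C_n|\le(2Na_n)^{1/2}+(k/N)\bar V^{1/2}.\tag{S5}$$

We compute $E(\bar g_n-\hat g_{n'})^2$ in two ways. By orthogonality of conditional expectations it equals $B_n/n+a_n$. By expansion about $\Delta$ it equals $(W-2C_{n'})/n+V_{n'}/n'$. With (S3), this gives
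$$a_n=\frac{B_{n'}}{n'}-\frac{B_n}{n}+\frac{k}{nn'}(2C_{n'}-W).$$

Sum over $N<n\le2N$. The first two terms telescope, leaving at most $k$ positive terms, each at most $5\bar V/(2N)$. Each third term is at most $k\bar V/N^2$, because $2|C_{n'}|\le\bar V/2$ and $nn'\ge N^2/2$. So $\sum_na_n\le7k\bar V/(2N)$.

By Jensen's inequality, the average of (S5) over $n$ is at most
$$\{(7k/N)^{1/2}+k/N\}\bar V^{1/2}\le4(k/N)^{1/2}\bar V^{1/2}.$$
Substituting this in (S4) proves the theorem. ∎

## S5 Proof of Theorem 4

Let $Z=(X,Y)$, where $X\in\mathbb R^p$ is observed and $Y$ is missing. The analyst averages $e^{\top}X+Y$, where $e$ is the first coordinate vector.

For $b\in\mathbb R^p\setminus\{0\}$ and an offset $\delta\in\mathbb R$, consider the model in which
$$X\sim\mathcal N(\theta b/\|b\|,\,I_p),\qquad Y\sim\mathcal N(\delta+\theta\|b\|,\,1)$$
independently. The true value is $\theta=0$. Thus $P=\mathcal N(0,I_p)$, and every such model is correctly specified.

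Both kinds of imputer draw the $Y_i$ independently from $\mathcal N(\eta,1)$. The maximum likelihood imputer uses $\eta=\delta+b^{\top}\bar X$. The Bayesian imputer has prior $\theta\sim\mathcal N(0,1)$ and draws, for each completion,
$$\eta\sim\mathcal N\Big(\delta+\frac{n}{n+1}b^{\top}\bar X,\ \frac{\|b\|^2}{n+1}\Big).$$
Both satisfy Assumptions 1 and 2, with $\Delta=\delta$, $r_n=n^{-1/2}$ and
$$\varphi=e^{\top}X+Y-\delta,\qquad \psi=(e+b)^{\top}X,\qquad V=\|e+b\|^2 .$$
The Bayesian imputer also satisfies Assumption 3, with $B=1+\|b\|^2$.

*(a)* Take the Bayesian imputers with $p=1$, $b=\pm1/2$ and $\delta\in[0,1]$. Then $V$ is $9/4$ or $1/4$, according to the sign of $b$. Given the data, the law of a run depends on $(b,\delta)$ only through $\delta+nb\bar X/(n+1)$.

Let $\delta$ be uniform on $[0,1]$. For the two signs, this quantity is uniform on unit intervals whose positions differ by at most $|\bar X|$. The two joint laws of the data and the run are therefore within total variation distance $E|\bar X|\to0$, whatever $m$ is. If a rule were consistent for every $(b,\delta)$, dominated convergence would make it tend to $9/4$ under one law and to $1/4$ under the other. This is impossible.

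*(b)* Take the maximum likelihood imputers with $p=q+1$ and $\delta=0$, and let $b\sim\mathcal N(0,I_p)$. A run on a data set with mean $\bar x_l$ depends on $b$ only through $b^{\top}\bar x_l$. Reveal these $q$ numbers to the rule as it proceeds.

Each $\bar x_l$ is determined by the information available before run $l$. By induction on $l$, given all the revealed information, the projection of $b$ on the orthogonal complement of $\bar x_1,\dots,\bar x_q$ is standard normal on that subspace. The subspace has dimension at least one.

Conditionally, then, $V$ is the sum of $(\zeta+s)^2$ and an independent term, where $\zeta\sim\mathcal N(0,1)$ and $s$ is fixed. The set of $\zeta$ for which $(\zeta+s)^2$ lies in a given interval of length $2\epsilon$ has Lebesgue measure at most $2(2\epsilon)^{1/2}$. Hence every estimator $\tilde V$ satisfies
$$\Pr(|\tilde V-V|\le\epsilon)\le2(\epsilon/\pi)^{1/2}\quad\text{for all }n.$$
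For $\epsilon=1/4$ the bound is less than one. By dominated convergence, $\tilde V$ cannot be consistent for every $b$. ∎

## S6 Proof of Proposition 1

Let $\theta=(\beta_a,\Lambda_a)_{a=0,1}$, with the Euclidean norm for $\beta_a$ and the supremum norm on $[0,\tau]$ for $\Lambda_a$. Let $\hat\theta$ consist of the partial likelihood and Breslow estimators, and let $\theta^*$ be the draw of Steps MI-1 and MI-2. The fit exists with probability tending to one, and the imputer may be defined arbitrarily otherwise.

Put $s_a(t)=E\{\mathbf 1(A=a,U\ge t)e^{\beta_a^{\top}X}\}$, and let $\bar x_a(t)$ be the mean of $X$ under the same weighting. Let $M_i$ be the event martingale of subject $i$, and put
$$\Gamma_a=\int_0^\tau E\big[\mathbf 1(A=a,U\ge t)e^{\beta_a^{\top}X}\{X-\bar x_a(t)\}^{\otimes2}\big]\,d\Lambda_a(t).$$
Hats denote empirical versions evaluated at $\hat\theta$.

We use the following results of Andersen and Gill (1982). The quantities $\hat s_a$, $\hat{\bar x}_a$ and $\hat\Gamma_a$ are uniformly consistent, and $n^{1/2}(\hat\theta-\theta)$ converges weakly to a Gaussian limit with continuous paths. Uniformly in $t\le\tau$, up to $o_p(n^{-1/2})$,
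$$\hat\beta_a-\beta_a=\frac{\Gamma_a^{-1}}n\sum_{A_i=a}\int_0^\tau(X_i-\bar x_a)\,dM_i,$$
$$\hat\Lambda_a(t)-\Lambda_a(t)=\frac1n\sum_{A_i=a}\int_0^t\frac{dM_i}{s_a}-(\hat\beta_a-\beta_a)^{\top}\int_0^t\bar x_a\,d\Lambda_a.\tag{S6}$$

*The imputed mean.* Let $F(O;\theta)$ be the mean of $f(T)$ given $O$ under (2). It equals $f(U)$ if the event is observed. For a censored subject,
$$F(O;\theta)=\nu([0,U])+\int_{(U,\tau]}e^{-H(t)}\,\nu(dt),\qquad H(t)=\delta e^{\beta_d^{\top}X}\{\Lambda_d(t)-\Lambda_d(U)\}.$$
On the convex set of parameters with nondecreasing $\Lambda_a$, the first two derivatives of $F$ are bounded by $Ke^{K\|\beta\|}(1+\|\Lambda\|)^2$, for a constant $K$ that does not depend on $O$.

Put $\chi_n(\theta)=n^{-1}\sum_iw_iF(O_i;\theta)$, so that $E(\hat\Delta^{(1)}\mid O_{1:n},\theta^*)=\chi_n(\theta^*)$. Let $w(A)$ be the limit of the weights, and put $\chi(\theta)=E\{w(A)F(O;\theta)\}$. By Fubini's theorem, the derivative of $\chi$ at the true parameter, in a direction $(y_a,G_a)_{a=0,1}$ with $G_a$ of bounded variation, has the form
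$$\sum_a\Big(c_a^{\top}y_a+\int_0^\tau g_a\,dG_a\Big)$$
for some vectors $c_a$, where
$$g_a(u)=-E\Big\{w(A)\,\mathbf 1(\text{censored},\,d=a,\,U<u)\,\delta e^{\beta_a^{\top}X}\int_{[u,\tau]}e^{-H(t)}\nu(dt)\Big\}.$$

The derivative of $\chi_n$ at $\hat\theta$ has the same form, with coefficients $\hat c_a$ and $\hat g_a$. The functions of $u$ being averaged have uniformly bounded variation. The Glivenko–Cantelli theorem and the consistency of $\hat\theta$ therefore give $\hat c_a\to c_a$, and $\hat g_a\to g_a$ uniformly, in probability. Write $\tilde c_a=c_a-\int g_a\bar x_a\,d\Lambda_a$.

*The parameter draw.* A Taylor expansion in $\beta_a^*$ gives $\theta^*-\hat\theta=\zeta+\rho$, where the components of $\zeta$ are
$$\beta_a^*-\hat\beta_a\qquad\text{and}\qquad\sum_{t_j\le t}\frac{\varepsilon_j-1}{n\hat s_a(t_j)}-(\beta^*_a-\hat\beta_a)^{\top}\int_0^t\hat{\bar x}_a\,d\hat\Lambda_a .$$
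Given the data, $\zeta$ has mean zero. Every conditional moment of $n^{1/2}\|\zeta\|$ and of $n\|\rho\|$ is $O_p(1)$. This follows from the Gaussian tails of $\beta_a^*$, the boundedness of $X$, and the inequalities of Doob and Rosenthal for sums over $j$.

The bound on the second derivative of $F$ now gives
$$\chi_n(\theta^*)=\chi_n(\hat\theta)+\chi_n'(\hat\theta)[\zeta]+R,\qquad E(R^4\mid O_{1:n})^{1/4}=O_p(n^{-1}).\tag{S7}$$

*Assumption 1.* By (S7) and a second Taylor expansion,
$$\hat\Delta_\infty=\chi_n(\theta)+\chi_n'(\theta)[\hat\theta-\theta]+O_p(n^{-1}).$$
Put $\varphi=w(A)\{f(T)-\mu_A\}$ and $\bar\varphi=E(\varphi\mid O)$. The term $\chi_n(\theta)$ is a difference of arm means, with influence function $\bar\varphi$.

The linear maps $\chi_n'(\theta)$ have norms bounded in probability and converge to $\chi'(\theta)$ in each fixed direction. Since $n^{1/2}(\hat\theta-\theta)$ is asymptotically tight, we may replace $\chi_n'(\theta)$ by $\chi'(\theta)$. Then (S6) gives Assumption 1 with $\psi=\bar\varphi+\kappa$, where
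$$\kappa(O)=\int_0^\tau\Big\{\frac{g_A}{s_A}+\tilde c_A^{\top}\Gamma_A^{-1}(X-\bar x_A)\Big\}\,dM .$$
In the martingale isometry the cross term vanishes, by the definition of $\bar x_a$. Hence
$$E\kappa^2=\sum_a\Big(\int_0^\tau\frac{g_a^2}{s_a}\,d\Lambda_a+\tilde c_a^{\top}\Gamma_a^{-1}\tilde c_a\Big).\tag{S8}$$

*Assumption 2.* Generate each imputed time $T_i^*$ by inversion from a uniform variable. Generate $T_i$ from the same variable, with $\theta$ in place of $\theta^*$. The resulting records $Z_i$ are independent with law $Q$.

Given the data and $\theta^*$, the indicators $\mathbf 1(T_i^*>t)$ and $\mathbf 1(T_i>t)$ differ with probability equal to the absolute difference of the two survival functions. This is $O_p(n^{-1/2})$ uniformly in $i$ and $t\le\tau$. Since $0\le f\le1$, it follows that $n^{-1}\sum_i\{f(T_i^*)-f(T_i)\}^2=O_p(n^{-1/2})$. The weights and the arm means converge at rate $n^{-1/2}$. So Assumption 2 holds with $r_n=n^{-1/4}$.

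*Assumption 3.* Conditioning on $\theta^*$ gives
$$E(\xi_n^2\mid O_{1:n})=E\Big[\frac1n\sum_iw_i^2\,\mathrm{var}\{f(T_i^*)\mid O_i,\theta^*\}\,\Big|\,O_{1:n}\Big]+n\,\mathrm{var}\{\chi_n(\theta^*)\mid O_{1:n}\}.$$
By the coupling above and boundedness, the first term converges to $E(\varphi-\bar\varphi)^2$. By (S7), the second term equals, up to $o_p(1)$,
$$\sum_a\Big\{\int_0^\tau\frac{\hat g_a^2}{\hat s_a}\,d\hat\Lambda_a+\Big(\hat c_a-\int\hat g_a\hat{\bar x}_a\,d\hat\Lambda_a\Big)^{\top}\hat\Gamma_a^{-1}\Big(\hat c_a-\int\hat g_a\hat{\bar x}_a\,d\hat\Lambda_a\Big)\Big\}.$$
This converges to (S8).

The variable $\varphi-\bar\varphi$ is orthogonal to every square-integrable function of $O$. The two limits therefore add up to
$$E(\varphi-\bar\varphi-\kappa)^2=E(\varphi-\psi)^2=B .$$
Finally, $E(\xi_n^4\mid O_{1:n})=O_p(1)$ follows from (S7) and the conditional independence of the bounded variables $f(T_i^*)$. ∎
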